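# Believing Each World as Often as It Is True: A Characterisation of Minimal Revision on Strict Orders under Random Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimal revision accepts new information while disturbing the plausibility order as little as possible. For identifying a fixed world from error-free data, it is known to be weaker than conditioning and lexicographic upgrade. We show that it has a truth-tracking property that they lack. Let the source of the evidence change arbitrarily between rounds. Let each report be a random proposition that is true at the source, treats all other worlds alike, and can exclude any finite set of them. From any strict prior in which every world has finitely many predecessors, minimal revision then believes each world asymptotically as often as that world is the source, with convergence in mean. This property characterises the method. On a finite space with uniformly random true reports, every AGM method on plausibility orders that matches the frequencies of all i.i.d. sources agrees with minimal revision on every strict order. We also compute the long-run distribution of a strict order under arbitrary i.i.d. reports on finite spaces. Finally, consider an infinite space generated by fair coin tosses, whose observables are reported in turn with independent errors of rate $0<\varepsilon<1/2$. There minimal revision believes the truth with frequency $1-2\varepsilon$. No AGM learner does better in expectation by more than $2\varepsilon^2$, and conditioning and lexicographic upgrade have frequency zero.

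## 1 Introduction

Evidence does not always come from a single source. Imagine a biologist who receives one specimen a day and runs one test on it. The specimens belong to several strains, in proportions she does not know, and one test rarely settles which strain she is looking at. She keeps no counts. She ranks the candidate strains by plausibility, accepts each result, and believes whichever candidate is ranked first. How should she change her ranking? The least she can do is to move the best candidate compatible with the result to the front and leave everything else alone. This is *minimal revision*, also called natural revision [7, 18]. It obeys the AGM postulates [1] and preserves as many conditional beliefs as they permit.

The case for minimal revision has rested on its economy, while its performance has mostly counted against it. Darwiche and Pearl [9] objected that it gives up earlier observations too readily. Kelly [14] showed that it fails on simple inductive problems. Gierasimczuk [11] and Baltag, Gierasimczuk and Smets [3] proved that *conditioning* and *lexicographic upgrade* identify every learnable space in the limit, and that minimal revision does not. It also came last of the three in the simulations of Papadamos and Gierasimczuk on small random spaces with error-free data [17]. Baccini, Christoff, Gierasimczuk and Verbrugge [2] offered a partial defence: minimal revision learns all finitely identifiable spaces. The stronger methods learn those spaces too, however, and [2] shows that minimal revision can fail on them once errors are allowed. These results give a truth-seeking agent no reason to *prefer* minimal change.

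We give such a reason. The biologist cannot converge to the truth, because the truth keeps changing. She can still hope to believe each strain as often as it is the one on her bench. We call this *calibration*. We prove that minimal revision is calibrated for every sequence of sources, provided that the prior is a list and the random evidence is unbiased between worlds. We then prove that, on finite spaces with uniformly random evidence, any calibrated AGM method must coincide with minimal revision on all strict orders. This second result assumes no postulate of iterated revision. The preservation of conditional beliefs is derived from a requirement about the truth.

Some of the tools have a history elsewhere. When every report is a singleton, minimal revision is the move-to-front rule. Its stationary law under independent requests was found by Tsetlin [19] and Hendricks [13], and is the ranking law of Luce [15]. With arbitrary sets as requests, it is the rule $\mathrm{MTF}_{\rm first}$, whose worst-case search cost is studied by Fotakis et al. [10]. Theorem 2 and its proof are close relatives of the product formula for order-independent queues [5, 8], where the selected item leaves the queue instead of moving to its front. For fair coins, the potential in Lemma 1 is the function behind Morris's approximate counter [16]. Statistical learning with plausibility models is also studied in [4], where the worlds are themselves probability distributions. Our agent has only an order.

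Section 2 sets up the framework. In Section 3 we show that minimal revision is calibrated on unbiased evidence (Section 3.1), compute its long-run behaviour under i.i.d. reports (Section 3.2), and bound its mistakes when random tests are misreported (Section 3.3). Section 4 contains the uniqueness theorem and the comparison with stronger methods. Section 5 concludes.

## 2 Background and Definitions

We use the framework of [2, 3], with random streams of data.

**Definition 1.** An **epistemic space** is a pair $\langle S,O\rangle$. Here $S$ is a nonempty, at most countable set of worlds, and $O\subseteq\mathcal P(S)$ is an at most countable set of observables. Any two worlds differ on some observable. Subsets of $S$ are called **propositions**.

**Definition 2.** A **plausibility order** is a total preorder $\preceq$ on $S$, with smaller worlds more plausible. The agent's **belief** is $\min_\preceq S$. She **believes $P$ conditional on $Q$** if $\min_\preceq Q\subseteq P$. A **list** is a plausibility order without ties in which each world has finitely many worlds ahead of it. The number of worlds ahead of $s$ is the **depth** of $s$.

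On a finite space, the lists are exactly the strict orders. An agent who holds a list believes $\{s\}$ exactly when $s$ has depth $0$.

**Definition 3.** Let $p$ be a nonempty proposition.

- **Minimal revision** (**mini**) moves $\min_\preceq p$ ahead of all other worlds and keeps all other comparisons.
- **Lexicographic upgrade** (**lex**) moves $p$ ahead of $S\setminus p$ and keeps the order inside each part.
- **Conditioning** (**cond**) deletes the worlds outside $p$.

All three ignore an empty input. For finite $S$, an **AGM method** assigns to each plausibility order $\preceq$ and each nonempty $p$ a plausibility order on $S$ whose minimal worlds are $\min_\preceq p$. The output may be random, with a distribution that depends only on $\preceq$ and $p$.

The condition on minimal worlds is the semantic form of the AGM postulates [12]. It leaves the rest of the new order free. Applied to a list, **mini** moves the first $p$-world to the front, and so returns a list.

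Time runs in rounds $t=1,2,\dots$. We write $\mathcal F_{t-1}$ for the $\sigma$-algebra of everything settled before the report of round $t$ is drawn.

**Definition 4.** An **evidence process** consists of an $\mathcal F_{t-1}$-measurable **source** $x_t\in S$ and an $\mathcal F_t$-measurable **report** $p_t\subseteq S$ with $x_t\in p_t$, for each $t$. It is **unbiased** if there are numbers $\varphi(k)>0$, for $0\le k<|S|$, such that
$$\Pr(p_t\cap A=\emptyset\mid\mathcal F_{t-1})=\varphi(|A|)\qquad\text{for every finite }A\subseteq S\setminus\{x_t\}.\tag{1}$$
It is **coin evidence** if, given $\mathcal F_{t-1}$, the worlds other than $x_t$ belong to $p_t$ independently with probability $1/2$.

The agent sees only the reports. The sources are unrestricted: an adversary who knows the whole past and the agent's current order may choose them. Note that $\varphi(0)=1$ and that $\varphi$ is non-increasing. When we say that the *sources are i.i.d. with law $w$*, we mean that the pairs $(x_t,p_t)$ are i.i.d. and that $x_t$ has law $w$.

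Coin evidence is unbiased with $\varphi(k)=2^{-k}$. It arises in two basic ways.

1. The space is finite, every proposition is observable, and the report is uniformly distributed among the propositions true at the source.
2. The space is the **random space**. Here $S$ is infinite, each membership $y\in q_t$ is decided by an independent fair coin, and $O$ consists of $q_1,q_2,\dots$ and their complements. In round $t$ the agent learns whether $q_t$ holds at the source, which is chosen without knowledge of $q_t$.

If the source in the second case is always $s$, the stream consists of exactly the observables true at $s$. It is thus sound and complete in the sense of [3].

**Definition 5.** Let $B_T(s)$ be the number of rounds $t\le T$ after which the belief is $\{s\}$. Let $N_T(s)$ be the number of rounds $t\le T$ with $x_t=s$. A method is **calibrated**, from a given prior and on a given evidence process, if for every $s\in S$
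$$\frac1T\,\mathbb E\,\bigl|B_T(s)-N_T(s)\bigr|\longrightarrow0 .$$

Calibration in this sense compares counts. It does not require the agent to believe $s$ in the very rounds in which $s$ is the source. Nor does it presuppose that the frequencies $N_T(s)/T$ converge.

## 3 Tracking the Truth with Minimal Revision

Why should a method that keeps no counts get the counts right? Each time minimal revision believes a world too rarely, the shortfall is offset by a change in that world's depth. In expectation the exchange is exact.

### 3.1 Minimal Revision is Calibrated on Unbiased Evidence

Fix a world $s$ and a list as prior. Let $d_t$ be the depth of $s$ after $t$ minimal revisions, and put
$$\Phi(k)=\frac1{\varphi(k)}-1 .$$
Then $\Phi(0)=0$ and $\Phi$ is non-decreasing. For coin evidence, $\Phi(k)=2^k-1$.

**Lemma 1.** *On unbiased evidence,*
$$\mathbb E\bigl[\Phi(d_t)-\Phi(d_{t-1})\mid\mathcal F_{t-1}\bigr]=\Pr(d_t=0\mid\mathcal F_{t-1})-\mathbf 1\{x_t=s\}.\tag{2}$$

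*Proof.* Condition on $\mathcal F_{t-1}$. Let $A$ be the set of worlds ahead of $s$, and let $k=|A|$. If $p_t$ meets $A$, a member of $A$ moves to the front, so $d_t=k\ge1$. If $p_t$ misses $A$, then $d_t=0$ when $s\in p_t$, and $d_t=k+1$ otherwise.

[Case 1: $x_t\in A$] The report meets $A$, so both sides of (2) are $0$.

[Case 2: $x_t=s$] The depth becomes $0$ with probability $\varphi(k)$ and otherwise stays $k$. The left side is $-\varphi(k)\Phi(k)=\varphi(k)-1$, which equals the right side.

[Case 3: $x_t$ is behind $s$] Apply (1) to $A$ and to $A\cup\{s\}$. The depth becomes $0$ with probability $\varphi(k)-\varphi(k+1)$, and it becomes $k+1$ with probability $\varphi(k+1)$. The left side is
$$\varphi(k+1)\Phi(k+1)-\varphi(k)\Phi(k)=\varphi(k)-\varphi(k+1),$$
which again equals the right side. ∎

The next lemma turns such one-step statements into statements about frequencies.

**Lemma 2.** *Let $f$ be a bounded function and let $\delta\ge0$. Suppose that, for all $t$,*
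$$\mathbb E\bigl[f(d_t)-f(d_{t-1})\mid\mathcal F_{t-1}\bigr]\ge\Pr(d_t=0\mid\mathcal F_{t-1})-\mathbf 1\{x_t=s\}-\delta .$$
*Then $\limsup_T\,(B_T(s)-N_T(s))/T\le\delta$ almost surely. If equality always holds and $\delta=0$, then $(B_T(s)-N_T(s))/T\to0$ almost surely.*

*Proof.* Put $Y_t=f(d_t)-f(d_{t-1})-\mathbf 1\{d_t=0\}+\mathbf 1\{x_t=s\}$. The $Y_t$ are uniformly bounded, and $\mathbb E[Y_t\mid\mathcal F_{t-1}]\ge-\delta$. By the strong law for bounded martingale differences, $\sum_{t\le T}(Y_t-\mathbb E[Y_t\mid\mathcal F_{t-1}])=o(T)$ almost surely. Both claims follow, because
$$\sum_{t\le T}Y_t=f(d_T)-f(d_0)-B_T(s)+N_T(s).\qquad∎$$

**Theorem 1.** *Let the prior be a list and let the evidence be unbiased, with arbitrary sources. Minimal revision satisfies the following for every world $s$.*

1. *For all $T$, $\ \mathbb EB_T(s)-\mathbb EN_T(s)=\mathbb E\Phi(d_T)-\Phi(d_0)\ge-\Phi(d_0)$.*
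2. *$\mathbb E|B_T(s)-N_T(s)|/T\to0$. Thus minimal revision is calibrated.*
3. *If all sources lie among the first $m$ worlds of the prior, then $|\mathbb EB_T(s)-\mathbb EN_T(s)|\le\Phi(m-1)$ for all $T$, and $(B_T(s)-N_T(s))/T\to0$ almost surely. For this part, (1) is needed only for subsets $A$ of those $m$ worlds.*

*Proof.* [Part 1] Take expectations in (2) and sum over $t\le T$. All terms are finite because $d_t\le d_0+t$.

[Part 3] Every report meets the set $H$ of the first $m$ worlds, so $H$ occupies the first $m$ places forever. If $s\notin H$, both counts are zero. If $s\in H$, then $d_t\le m-1$ for all $t$, and the proof of Lemma 1 applies (1) only to subsets of $H$. Now use Part 1, and Lemma 2 with $f(k)=\Phi(\min(k,m-1))$.

[Part 2] If $\inf_k\varphi(k)>0$, then $\Phi$ is bounded, and the claim follows from Lemmas 1 and 2 by bounded convergence. So suppose that $\varphi(k)\to0$.

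For $K\ge1$, let $\Phi_K(k)=\Phi(\min(k,K))$. Write $k=d_{t-1}$ and $r=\Pr(d_t=0\mid\mathcal F_{t-1})$. The three cases of Lemma 1 show that $r\le\varphi(k)$. If $k<K$, then $d_t\le K$, so (2) holds with $\Phi_K$ in place of $\Phi$. If $k\ge K$, the value of $\Phi_K$ changes only when $d_t=0$, and its expected change is
$$-r\,\Phi(K)=r-\frac r{\varphi(K)}\ge r-\frac{\varphi(k)}{\varphi(K)} .$$
Hence in both cases
$$\mathbb E\bigl[\Phi_K(d_t)-\Phi_K(d_{t-1})\mid\mathcal F_{t-1}\bigr]\ge r-\mathbf 1\{x_t=s\}-\mathbf 1\{K\le k\}\frac{\varphi(k)}{\varphi(K)} .$$

Given $L$, choose $K_1<\dots<K_L$ with $\varphi(K_{j+1})\le\varphi(K_j)/2$. For every $k$,
$$\sum_{j:\,K_j\le k}\frac{\varphi(k)}{\varphi(K_j)}\le1+\frac12+\frac14+\dots=2 .$$
So the bounded function $f=\frac1L\sum_j\Phi_{K_j}$ satisfies the hypothesis of Lemma 2 with $\delta=2/L$.

Put $X_T=(B_T(s)-N_T(s))/T$. Since $L$ is arbitrary, the positive part $X_T^+$ tends to $0$ almost surely. It is at most $1$, so it also tends to $0$ in mean. By Part 1,
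$$\mathbb E|X_T|=2\,\mathbb EX_T^+-\mathbb EX_T\le2\,\mathbb EX_T^++\Phi(d_0)/T\longrightarrow0 .\qquad∎$$

The agent need not know $\varphi$, and any list will do as a prior. If the source is always $s$, Part 1 bounds the expected total number of false beliefs by $\Phi(d_0)$, so the agent almost surely converges to $\{s\}$.

The theorem also applies to fixed infinite spaces whose observables form a propositional language, as they do in the AGM setting.

**Corollary 1.** *Let $O$ be nonempty and closed under complements and finite intersections, and let the prior be a list. There are independent random observables $q_1,q_2,\dots$ with the following property. Fix any sequence of sources that takes finitely many values, and in round $t$ report whichever of $q_t$ and its complement holds at $x_t$. Then under minimal revision $(B_T(s)-N_T(s))/T\to0$ almost surely, for every $s$.*

*Proof.* Let $H_t$ consist of the first $t$ worlds of the prior, or of all worlds if there are fewer. Since $O$ separates worlds and is closed under Boolean operations, every subset of $H_t$ has the form $q\cap H_t$ with $q\in O$. Draw $q_t$ so that $q_t\cap H_t$ is uniformly distributed.

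Suppose the sources lie in $H_m$. Then $H_m$ always occupies the first places. From round $m$ on, (1) holds for subsets of $H_m$ with $\varphi(k)=2^{-k}$. Apply Part 3 of Theorem 1 from that round. ∎

### 3.2 What Does Minimal Revision Believe in the Long Run?

For i.i.d. reports we can describe the whole order, with no assumption of symmetry. Let $p$ be a random nonempty proposition, and for finite $A\subseteq S$ put
$$g(A)=\Pr(p\cap A=\emptyset).$$
Call a finite set $A$ a **cover** if $g(A)=0$. The worlds of a cover account between them for almost every report. A finite space always has a cover.

**Theorem 2.** *Let the prior be a list, let the reports be independent copies of $p$, and suppose that a cover exists. Under minimal revision, almost surely some inclusion-minimal cover $C$ occupies the first $m=|C|$ places from some round on. The limiting frequency of each arrangement $(c_1,\dots,c_m)$ of $C$ is then proportional to*
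$$W(c_1,\dots,c_m)=\prod_{j=1}^{m-1}\frac1{g(\{c_1,\dots,c_j\})}.\tag{3}$$

*Proof.* If an initial segment of the list is a cover, revision almost surely only permutes that segment. So the lists form a Markov chain with finitely many states, and the length of the shortest initial cover never increases. The chain almost surely enters a recurrent class. In that class the length is a constant $m$, and the first $m$ worlds form a fixed set $C$.

Let $(c_1,\dots,c_m)$ be an arrangement in this class. Then $g(C\setminus\{c_m\})>0=g(C)$, so $c_m$ moves to the front with positive probability. Repeating this, all cyclic rotations lie in the class. Hence $g(C\setminus\{c\})>0$ for every $c\in C$, and $C$ is minimal. It also follows that any member of $C$ can move to the front in any round. The class therefore consists of all arrangements of $C$.

By the ergodic theorem for finite chains, it remains to show that $W$ is invariant. Fix an arrangement $\tau_0=(a,y_1,\dots,y_{m-1})$, and put $Y_k=\{y_1,\dots,y_k\}$. The possible predecessors of $\tau_0$ are
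$$\tau_k=(y_1,\dots,y_k,a,y_{k+1},\dots,y_{m-1}),\qquad0\le k\le m-1 .$$
The step from $\tau_k$ to $\tau_0$ has probability $g(Y_k)-g(Y_k\cup\{a\})$. Since $g(\emptyset)=1$,
$$V_k:=W(\tau_k)\,g(Y_k)=\prod_{j=0}^{k-1}\frac1{g(Y_j)}\ \prod_{j=k}^{m-2}\frac1{g(Y_j\cup\{a\})}.$$
Moreover, $W(\tau_k)\,g(Y_k\cup\{a\})$ equals $V_{k+1}$ for $k\le m-2$, and it equals $V_m:=0$ for $k=m-1$. The flow into $\tau_0$ is therefore $\sum_{k=0}^{m-1}(V_k-V_{k+1})=V_0=W(\tau_0)$. ∎

For unbiased evidence the function $\varphi$ cancels from (3). In the long run, the agent behaves as if she were told the source outright.

**Corollary 2.** *Let the prior be a list and the evidence unbiased, and let the sources be i.i.d. with a law $w$ of finite support. Under minimal revision the following hold almost surely. The support of $w$ eventually occupies the first places, and its arrangement $(c_1,\dots,c_m)$ has limiting frequency*
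$$\prod_{j=1}^m\frac{w(c_j)}{w(c_j)+\dots+w(c_m)}.\tag{4}$$
*For all propositions $P,Q$ with $w(Q)>0$, the agent believes $P$ conditional on $Q$ with limiting frequency $w(P\mid Q)$.*

*Proof.* For finite $A\ne S$ we have $g(A)=\varphi(|A|)\,w(S\setminus A)$. So the support of $w$ is the only minimal cover, and (3) is proportional to (4).

Give each world $c$ of the support an independent exponential time of rate $w(c)$. Then (4) is the probability that these times occur in the order $c_1,\dots,c_m$. In particular, the numbers (4) sum to $1$. The earliest world of $Q$ lies in $P$ with probability $w(P\cap Q)/w(Q)$. ∎

Minimal revision was designed to protect conditional beliefs. In this setting, their frequencies are exactly the conditional probabilities.

Some symmetry is needed for calibration, whichever AGM method is used. Let $S=\{a,b\}$. Suppose that a report from $a$ excludes $b$ with probability $\alpha>0$, and that a report from $b$ excludes $a$ with probability $\beta>0$. On a list of two worlds, every AGM method agrees with **mini**. For i.i.d. sources with a law $w$ of full support, (3) gives long-run odds of $\alpha w(a):\beta w(b)$. These are correct only if $\alpha=\beta$.

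### 3.3 Minimal Revision Recovers from Errors on Random Tests

Now fix an actual world $s$. In round $t$ a **test** $q_t\subseteq S$ is drawn by fair coin tosses, independently of $\mathcal F_{t-1}$. In a *correct* round, the report is whichever of $q_t$ and its complement contains $s$. In an *erroneous* round, it is the other one.

Whether round $t$ is erroneous must be $\mathcal F_{t-1}$-measurable. So errors may depend on the past and on the agent's order, but not on the current test. Unlike the errors in the fair streams of [2, 3], they may be infinite in number and need never be corrected. We speak of **independent errors of rate $\varepsilon$** if each round is erroneous with probability $\varepsilon$, independently of the other rounds and of the tests.

Among the first $T$ rounds, let $U_T$ count the erroneous ones. Let $M_T$ count the **mistakes**, that is, the rounds after which the belief is not $\{s\}$.

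**Theorem 3.** *In this model, let the prior be a list in which $s$ has depth $d_0$. Minimal revision satisfies the following.*

1. *For finite or infinite $S$ and all $T$, $\ \mathbb EM_T\le2\,\mathbb EU_T+2^{d_0}-1$.*
2. *For infinite $S$ and independent errors of rate $\varepsilon\in(0,1)$, the belief is $\{s\}$ with limiting frequency $\max(0,1-2\varepsilon)$, almost surely.*

*Proof.* [Part 1] Let $\Phi(k)=2^k-1$ and $Z_t=\Phi(d_t)-\Phi(d_{t-1})+\mathbf 1\{d_t\ne0\}$. A correct report is coin evidence with source $s$. So in a correct round, Lemma 1 gives $\mathbb E[Z_t\mid\mathcal F_{t-1}]=0$.

In an erroneous round with $d_{t-1}=k$, the depth can change only if the report misses the $k$ worlds ahead of $s$. This has probability $2^{-k}$, and $\Phi$ then rises by at most $2^k$. So $\mathbb E[Z_t\mid\mathcal F_{t-1}]\le2$. Summing over $t$ gives $\mathbb E\Phi(d_T)-\Phi(d_0)+\mathbb EM_T\le2\,\mathbb EU_T$, and $\Phi\ge0$.

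[Part 2] All reports are almost surely nonempty, and $(d_t)$ is an irreducible Markov chain. From $k$ it goes to $0$ with probability $(1-\varepsilon)2^{-k}$, goes to $k+1$ with probability $\varepsilon2^{-k}$, and otherwise stays at $k$. It is recurrent, because each departure from a state $k\ge1$ leads to $0$ with probability $1-\varepsilon$.

The measure $(2\varepsilon)^k$ is invariant. Indeed, the flows into and out of a state $k\ge1$ both equal $\varepsilon^k$, and those into and out of $0$ both equal $\varepsilon$. If $\varepsilon<1/2$, the measure has total mass $1/(1-2\varepsilon)$, so state $0$ has frequency $1-2\varepsilon$. Otherwise the chain is null recurrent, and state $0$ has frequency $0$. ∎

The bound does not depend on the number of worlds. The threshold $1/2$ is the rate at which the reports cease to carry any information about $s$.

## 4 Can Other Methods Do the Same?

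An AGM method is free to rearrange all the worlds that it does not believe. One might expect some other use of this freedom to yield calibration as well. Our main result is that, on strict orders, none does.

**Theorem 4.** *Let $S$ be finite, let every proposition be observable, and consider coin evidence. For an AGM method $R$, possibly randomised, the following are equivalent.*

1. *$R$ agrees with minimal revision, with probability one, on every list and every nonempty proposition.*
2. *$R$ is calibrated from every list, for all sources.*
3. *For every law $w$ of full support on $S$, there is a prior plausibility order from which, for i.i.d. sources with law $w$, we have $\mathbb EB_T(s)/T\to w(s)$ for every $s$.*

Theorem 1 shows that the first condition implies the second, and the second clearly implies the third. The remaining implication is proved in the Appendix. The third condition is weak: it concerns only expectations, and its prior may have ties and may depend on $w$. We assume neither the Darwiche–Pearl postulates nor that $R$ treats the worlds symmetrically.

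The theorem does not fix how a method handles ties. For instance, restrained revision [6] agrees with **mini** on lists, so it satisfies all three conditions. On the other hand, **lex** satisfies none of them once $|S|\ge3$. The AGM requirement cannot be dropped. An agent who always believes the most recent singleton report satisfies the third condition, but she ignores almost all her evidence.

We turn to errors. Call a learner an **AGM learner** if its belief is always nonempty, is contained in the latest report, and retains every previously believed world that satisfies this report. Such a learner may have unlimited memory and may randomise.

**Proposition 1.** *Consider the model of Section 3.3 with $S$ infinite, and any AGM learner.*

1. *An error in a fixed round, followed by $\ell$ correct rounds, leads to at least $2-2^{-\ell}$ expected mistakes in these $\ell+1$ rounds. Hence no AGM learner satisfies the bound of Theorem 3 with a factor smaller than $2$, whatever the additive constant.*
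2. *With independent errors of rate $\varepsilon$, the probability $b_t$ that the belief after round $t$ is $\{s\}$ satisfies*
$$\limsup_t b_t\le\frac{1-\varepsilon}{1+\varepsilon}=1-2\varepsilon+\frac{2\varepsilon^2}{1+\varepsilon}.$$

*Proof.* Every erroneous round is a mistake. A belief other than $\{s\}$ contains some $y\ne s$. A correct report in the next round contains $y$ with probability $1/2$, and then $y$ is retained.

So the $j$-th correct round after an error is a mistake with probability at least $2^{-j}$. Summing over $0\le j\le\ell$ gives the first claim of Part 1. For the second claim, place an error in every $(\ell+1)$-th round, with $\ell$ large.

The same observations give $b_t\le(1-\varepsilon)(1+b_{t-1})/2$, which yields Part 2. ∎

Minimal revision is therefore optimal to first order in $\varepsilon$. The two universal methods are far from optimal.

**Proposition 2.** *Consider the model of Section 3.3 with independent errors of rate $\varepsilon\in(0,1)$, and any prior.*

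1. *If $S$ is infinite, then almost surely neither **cond** nor **lex** believes $\{s\}$ at any time after the first error.*
2. *If $|S|=n$ and $m\le t$, then **lex** believes $\{s\}$ after round $t$ with probability at most $(1-\varepsilon)^m+(1-2^{-m})^{n-1}$.*

*Proof.* Conditioning deletes $s$ at the first nonempty erroneous report.

For **lex**, suppose that one of the last $m$ reports is erroneous and that some $y\ne s$ satisfies all of them. The erroneous report puts $y$ strictly ahead of $s$, and the later reports keep it there. So the belief is not $\{s\}$. The worlds $y\ne s$ satisfy all of the last $m$ reports independently, each with probability $2^{-m}$. This proves Part 2. If $S$ is infinite, then almost surely such a $y$ exists for every $t$ and every $m\le t$, which proves Part 1. ∎

Take $m=\lfloor\frac12\log_2n\rfloor$ in Part 2. For any fixed $\varepsilon>0$, the expected long-run frequency of true belief under **lex** then tends to $0$ as the space grows. Under **mini** it is at least $1-2\varepsilon$ for every $n$, by Theorem 3.

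## 5 Conclusion

From any list and on unbiased evidence, minimal revision believes each world as often as that world is the source (Theorem 1). For i.i.d. sources of finite support, its conditional beliefs also match conditional probabilities (Corollary 2). On finite spaces with coin evidence, calibration forces an AGM method to be minimal revision on all strict orders (Theorem 4). When the tests of the random space are misreported, minimal revision attains the best possible rate of two expected mistakes per error (Theorem 3 and Proposition 1), while conditioning and lexicographic upgrade never recover from independent errors (Proposition 2).

These results concern random evidence, and they leave the negative results of [2, 3, 14] on worst-case streams intact. Minimal revision is also slow to start: on coin evidence, a constant source of prior depth $d$ costs $2^d-1$ expected mistakes.

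Several questions remain. Does a version of Theorem 4 hold on an infinite space, where the tail of the order can serve as memory? For which biased evidence does a calibrated AGM method exist? And how much of the gap between $1-2\varepsilon$ and $(1-\varepsilon)/(1+\varepsilon)$ can be closed by a method whose only state is a list?

## Appendix

### Proof of Theorem 4

We show that the third condition implies the first. Let $n=|S|$. Under coin evidence with i.i.d. sources of law $w$, the report equals $p$ with probability $2^{1-n}w(p)$.

A **rule** on $S$ is a pair $(D,K)$. Here $D$ is a nonempty set of lists. For each $\sigma\in D$ and each nonempty $p$, $K(\sigma,p)$ is a probability distribution on those lists in $D$ that begin with the first $p$-world of $\sigma$. Each law $w$ defines a Markov chain on $D$:
$$Q_w(\sigma,\cdot)=\sum_{p\ne\emptyset}2^{1-n}w(p)\,K(\sigma,p).$$
A distribution $\pi$ on $D$ **fits** $w$ if it is stationary for $Q_w$ and the first world of a $\pi$-random list has law $w$. The rule is **balanced** if every $w$ of full support is fitted by some $\pi$.

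We use repeatedly that the support of a stationary distribution is closed under transitions of positive probability.

**Lemma 3.** *If $R$ satisfies the third condition of Theorem 4, then its restriction to some set $D$ of lists is a balanced rule.*

*Proof.* Fix $w$ of full support, and take the prior that the condition provides. The orders produced by $R$ form a finite Markov chain. The averages of their distributions over the first $T$ rounds converge to a stationary distribution $\pi_w$. Under $\pi_w$, the belief is $\{s\}$ with probability $w(s)$. These probabilities sum to $1$, so every order in the support has a single minimal world.

Every nonempty report has positive probability, so the support is closed under revision. If an order in the support tied two distinct worlds $x$ and $y$, the report $\{x,y\}$ would produce the belief $\{x,y\}$. Hence the support consists of lists. Let $D$ be the union of these supports over all $w$ of full support. ∎

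It now suffices to prove the following.

**Proposition 3.** *If $(D,K)$ is a balanced rule, then $D$ contains every list, and $K(\sigma,p)$ is always the point mass at $\mathbf{mini}(\sigma,p)$.*

*Proof.* We use induction on $n$. The case $n=1$ is trivial, so let $n\ge2$.

**Step 1: The rule is minimal unless the report is the singleton of the last world.** The matrix $Q_w$ depends continuously on $w$. By compactness, every $w$ is therefore fitted by some distribution, whether or not $w$ has full support.

Fix $z\in S$. Let $D_z$ be the union of the supports of all distributions that fit some $w$ with support exactly $S\setminus\{z\}$. Then $D_z$ is nonempty and is closed under all nonempty reports other than $\{z\}$. None of its lists begins with $z$. If one of them had a world $y$ behind $z$, the report $\{y,z\}$ would bring $z$ to the front. So all lists in $D_z$ end with $z$.

Deleting $z$ gives a rule on $S\setminus\{z\}$. For $\sigma z\in D_z$ and nonempty $q\subseteq S\setminus\{z\}$, put
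$$K'(\sigma,q)=\tfrac12K(\sigma z,q)+\tfrac12K(\sigma z,q\cup\{z\}),$$
with the final $z$ erased from the outputs. When $w(z)=0$, the chain of this rule is $Q_w$ restricted to $D_z$. So the new rule is balanced.

By the induction hypothesis, $D_z$ contains every list ending with $z$, and $K'(\sigma,q)$ is the point mass at $\mathbf{mini}(\sigma,q)$. Both distributions in the average must then be that point mass. Since $z$ was arbitrary, $D$ contains every list, and $K$ agrees with **mini** except possibly when the report is the singleton of the last world.

**Step 2: Choosing a first deviation.** Suppose, towards a contradiction, that $K$ differs from **mini**. On the singleton of the last world, **mini** sends each depth $k\le n-2$ to $k+1$. Let $i\le n-2$ be the least depth for which $K$ fails to do this, on some list and with positive probability. Let $\sigma^*$ be such a list, let $s$ be its world at depth $i$, and let $z$ be its last world.

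Consider one revision of an arbitrary list. Let $d$ be the depth of $s$ before it. Let $d'$ be the depth of $s$ afterwards under $K$, and $d''$ its depth afterwards under **mini**. Then:

- **(a)** $d'=d''$, unless $d\ge i$ and the report is the singleton of a last world other than $s$.
- **(b)** If $d=i$, then $d'\ge d''$.
- **(c)** If $k\le i$ and $d\le k<d'$, then $d=k$ and the report misses $s$.

Claim (a) follows from Step 1 and the minimality of $i$. For (b), consider the exceptional case of (a). The new depths $0,\dots,i$ are taken by the last world and by the worlds of old depths $0,\dots,i-1$. So $d'\ge i+1=d''$. For (c), note that $d<i$ implies $d'=d''\le d+1$, and that a report containing $s$ gives $d'=d''\le d$.

Take $0<\eta\le u\le1/(2n)$, and define
$$w(z)=\eta,\qquad w(y)=u\ \text{ for }y\notin\{s,z\},\qquad w(s)=1-(n-2)u-\eta\ \ge\tfrac12 .$$
Let $\pi$ fit $w$. From here on, the constants in $O(\cdot)$ depend only on $n$ and $K$. We shall obtain incompatible upper and lower bounds on the probability of $\sigma^*$.

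**Step 3: The world $s$ is rarely deep.** The report is $\{s\}$ with probability at least $2^{-n}$, and it misses $s$ with probability at most $nu$. Let $E$ be any set of lists none of which begins with $s$. The report $\{s\}$ leads out of $E$, and in a stationary chain the flows into and out of $E$ are equal. Hence
$$\pi(E)\le2^n\cdot(\text{flow into }E\text{ from outside }E).\tag{5}$$

Put $h_k=\pi(d\ge k)$. By (c) and (5), $h_{k+1}\le2^nnu\,h_k$ for $k\le i$. So
$$h_k=O(u^k)\qquad(0\le k\le i+1).\tag{6}$$

Next put $a_k=\pi(d\ge k\text{ and }z\text{ is not last})$. If the last world is some $y\ne z$, the report $\{y,z\}$ has probability at least $2^{1-n}u$, and it brings $z$ to the front. But $z$ is first with probability exactly $\eta$. Hence $a_0=O(\eta/u)$.

For $k\le i$, the set measured by $a_{k+1}$ can be entered in two ways.

- From a list ending with $z$. By Step 1 this requires the report $\{z\}$, which has probability at most $\eta$. By (c) it also requires $d\ge k$.
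- From a list not ending with $z$. By (c) this requires $d=k$ and a report that misses $s$.

So (5) gives $a_{k+1}\le2^n(\eta h_k+nu\,a_k)$. Together with (6), induction on $k$ yields
$$a_k=O(\eta u^{k-1})\qquad(0\le k\le i+1).\tag{7}$$

**Step 4: The deviations must cancel.** Draw a list from $\pi$ and, independently, a source from $w$ and its report. Let $\Phi(k)=2^k-1$ and $\Delta=\Phi(d')-\Phi(d'')$. By stationarity, $\mathbb E\Phi(d')=\mathbb E\Phi(d)$. By Lemma 1,
$$\mathbb E\Phi(d'')-\mathbb E\Phi(d)=\Pr(d''=0)-w(s).$$
The two methods put the same world first, so $\Pr(d''=0)=\Pr(d'=0)=w(s)$. Therefore $\mathbb E\Delta=0$.

On the list $\sigma^*$ and the report $\{z\}$, the choice of $\sigma^*$ and (b) give $\Delta\ge1$ with some probability $\kappa>0$ that depends only on $K$. Thus the positive part of $\Delta$ satisfies
$$\mathbb E\Delta^+\ge\kappa\,2^{1-n}\eta\,\pi(\sigma^*).$$

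By (a) and (b), $\Delta<0$ requires $d\ge i+1$, and it requires the report to be the singleton of a last world other than $s$. That report has probability at most $\eta$ if the last world is $z$, and at most $u$ otherwise. Since $|\Delta|\le2^n$, the bounds (6) and (7) give
$$\mathbb E\Delta^-\le2^n(\eta\,h_{i+1}+u\,a_{i+1})=O(\eta u^{i+1}).$$
As $\mathbb E\Delta^+=\mathbb E\Delta^-$, we conclude that
$$\pi(\sigma^*)=O(u^{i+1}),\qquad\text{uniformly in }\eta .\tag{8}$$

**Step 5: The contradiction.** Fix $u$, and let $\eta\to0$ along a sequence for which $\pi$ converges to some $\pi^0$. Then $\pi^0$ is stationary for $Q_{w^0}$, where $w^0$ is the limit of $w$ and has support $S\setminus\{z\}$. Since $a_0\to0$, the distribution $\pi^0$ is concentrated on the lists ending with $z$.

Under $w^0$ the report $\{z\}$ never occurs. So by Step 1, on these lists $Q_{w^0}$ is the chain of minimal revision. By the proofs of Theorem 2 and Corollary 2, this chain is irreducible, and its stationary distribution is (4) with the weights $w^0$.

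In the product (4) for $\sigma^*$, each of the first $i$ factors is at least $u$, and the factor of $s$ is at least $1/2$. The remaining worlds have equal weights, so their factors multiply to at least $1/n!$. Hence
$$\pi^0(\sigma^*)\ge\frac{u^i}{2\,n!}.$$
But (8) gives $\pi^0(\sigma^*)=O(u^{i+1})$. For small $u$ these bounds contradict each other. So $K$ agrees with **mini** everywhere. ∎

Lemma 3 and Proposition 3 together show that the third condition of Theorem 4 implies the first, which completes its proof. ∎
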